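\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\p}{\overset{p}{\to}}
\newcommand{\A}{\mathcal A}
\newcommand{\gen}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{What Does the Pairs Bootstrap Estimate?\\
\large A Contrast-Specific Theory with Many Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairs bootstrap is widely used to protect regression inference against heteroskedasticity. This paper determines what it estimates when the number of regressors may be proportional to the sample size. The design is deterministic, and leverages and error variances may be unequal. The structural requirement is that no two observations be strongly linked by a weighted hat matrix. Below the sharp leverage threshold $1-1/e$, the bootstrap distribution of a contrast is asymptotically normal. Its center is a weighted least squares estimator, and its variance is given by an explicit transformation of the directional leverages. The untrimmed bootstrap standard error from polynomially many draws estimates the square root of this variance. The bootstrap is consistent under every variance profile if and only if the information-weighted average leverage of the contrast tends to zero. In balanced designs it understates the variance exactly when the heteroskedasticity relevance ratio exceeds an explicit threshold. The proof uses a martingale interpolation between deterministic weights and resampling weights.
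\end{abstract}

\section{Introduction}

A researcher who runs a regression with many controls and suspects heteroskedasticity will often resample rows. Two findings appear to support this choice. With few regressors, the pairs bootstrap reproduces the robust variance. With many Gaussian regressors and homoskedastic errors, it errs on the conservative side \citep{EKP}. Neither finding covers this researcher, who faces many regressors and heteroskedasticity together, in a design that need not be Gaussian.

\citet{Hounyo} provides the language in which to ask what happens. For a contrast $a'\beta$, he defines the directional leverages $\ell_i(a)=\{a'(X'X)^{-1}x_i\}^2$. The true variance is $V_H(a)=\sum_i\ell_i(a)\sigma_i^2$, the pooled variance is $V_R(a)=\bar\sigma^2\sum_i\ell_i(a)$, and the relevance of heteroskedasticity is measured by $R(a)=V_H(a)/V_R(a)$. For a fixed number of regressors, he associates the residual bootstrap with $V_R(a)$ and the pairs bootstrap with $V_H(a)$. We find the target of the pairs bootstrap when the number of regressors $k$ is allowed to be of order $n$.

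\paragraph{The main result.}
Given the data, the resampled estimator is approximately
\[
 N\bigl(a'\tilde\beta,\;V_P(a)\bigr),\qquad V_P(a)=\sum_{i=1}^n\ell_i^P(a)\,\sigma_i^2 .
\]
Here $\tilde\beta$ is a weighted least squares estimator that discounts high-leverage observations, and $\ell_i^P(a)$ is a \emph{bootstrap directional leverage}. The weights and the $\ell_i^P(a)$ are computed from $X$ and $a$ alone. No probability model is imposed on $X$.

\paragraph{Bootstrap implications.}
Let $h_i$ be the ordinary leverages and $w_i(a)=\ell_i(a)/\sum_j\ell_j(a)$ the information weights. Within the class of designs considered, the pairs bootstrap is consistent under every variance profile if and only if
\[
 \sum_{i=1}^n w_i(a)\,h_i\to0 .
\]
The weights that determine whether heteroskedasticity matters for a contrast therefore also determine whether dimension matters for it. In balanced designs with $k/n\to\kappa$, the variance formula reduces to
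\[
 V_P(a)\sim(\rho-1)\Bigl\{V_H(a)+\frac{\kappa\rho}{1-\kappa\rho}\,V_R(a)\Bigr\}
\]
for an explicit $\rho=\rho(\kappa)\in(1,2)$. The coefficient on the true variance is below one, so resampling rows partly pools the error variances. The bootstrap is conservative when $R(a)=1$ and anticonservative when $R(a)$ is large.

\paragraph{Contributions and scope.}
Theorem~\ref{thm:main} gives the bootstrap distribution and the limit of the untrimmed standard error, for leverages up to the sharp threshold $1-1/e$. Theorem~\ref{thm:iff} gives the necessary and sufficient condition for consistency. Theorem~\ref{thm:bal} gives the balanced formula, which also shows that recalibrating the law of the weights cannot restore robustness. The theory requires small off-diagonal entries in a weighted hat matrix. It does not cover fixed effects for groups of bounded size.

\paragraph{Related literature.}
One strand studies the bootstrap when $k/n\to0$. \citet{Freedman} treats fixed $k$, and \citet{Mammen} allows $k$ to grow with independent, identically distributed rows. \citet{GW} prove consistency of bootstrap variances for fixed $k$ after modifying ill-conditioned resamples. \citet{HL} show that bootstrap second moments are conservative when the bootstrap distribution is consistent. That premise fails in the regime studied here.

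A second strand takes $k$ proportional to $n$. The closest rigorous result is due to \citet{EKP}. They compute the expected bootstrap variance for Gaussian rows, homoskedastic errors and independent weights bounded away from zero. Their formula is the case $R(a)=1$ of Theorem~\ref{thm:bal}. \citet{Clarte} study regularized estimators under Gaussian designs. \citet{CJN} construct consistent analytic standard errors with many covariates and heteroskedasticity.

A third strand supplies ideas that we use. Our equation for the effective weights is the coherent potential approximation of solid-state physics \citep{Soven}. \citet{MO} derived equations of this kind for bootstrap means and variances in Gaussian process regression, by a nonrigorous replica calculation. \citet{Kunisky} proves limit laws for the spectra of random subsets of deterministic frames. Such laws do not control an unregularized inverse, which least squares requires. Treating a resolvent as an approximate martingale is a known method for Wigner matrices \citep{vSW}. Our interpolation is arranged so that the rows still being updated retain weights bounded away from zero. This makes the argument work without a prior bound on the smallest eigenvalue.

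Section~\ref{sec:setup} defines the effective weights. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:iff} characterizes consistency, and Section~\ref{sec:bal} treats balanced designs. Sections~\ref{sec:practice} and~\ref{sec:conc} give practical guidance and conclude. The longer proofs are in the appendix.

\section{Linear Regression and Effective Weights}\label{sec:setup}

Let $y=X\beta+u$, where $X$ is a fixed $n\times k$ matrix of rank $k$ with rows $x_i'$. The design, the contrast $a\ne0$ and the error distributions may change with $n$. Write
\[
 H=X(X'X)^{-1}X',\qquad h_i=H_{ii},\qquad q=X(X'X)^{-1}a,
\]
so that $a'\hat\beta=q'y$ and $\ell_i=q_i^2$. Put $\sigma_i^2=\E u_i^2$, $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$ and $\Sigma=\diag(\sigma_i^2)$. We usually omit the argument $a$. Squares of vectors are taken entrywise, and $c,C$ denote positive constants that do not depend on $n$.

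The resampled estimator is $\hat\beta^*=(X'WX)^{-1}X'Wy$, where $W=\diag(W_1,\dots,W_n)$ is independent of $u$. It may be defined arbitrarily when $X'WX$ is singular. We consider two schemes.
\begin{enumerate}
\item \emph{The pairs bootstrap.} The $W_i$ are the counts from $n$ draws with replacement. In this case $W_0$ denotes a Poisson variable with mean one.
\item \emph{Independent weights.} The $W_i$ are independent copies of a fixed $W_0\ge0$ with $\E e^{cW_0}<\infty$ for some $c>0$ and $0<\Pr(W_0=1)<1$.
\end{enumerate}
The second scheme includes random half-sampling. Let $p=\Pr(W_0>0)$, which equals $1-1/e\approx0.632$ for the pairs bootstrap.

For $h\in[0,p)$, let $\gamma=\gamma(h)\ge0$ be the unique solution of $\E\{\gamma W_0/(1+\gamma W_0)\}=h$. With $g=W_0/(1+\gamma W_0)$, define
\begin{equation}\label{eq:scalar}
 \delta(h)=\frac{\E g}{1-h},\qquad \rho(h)=\frac{\E g^2}{(\E g)^2},\qquad
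 \lambda(h)=\frac{1-h\rho(h)}{1-h}.
\end{equation}
These functions are continuous. We have $\rho>1$ because $g$ is not constant, and $\rho\ge1/p$ by the Cauchy--Schwarz inequality. Since $\gamma g<1$, we also have $h\rho<1$ and hence $0<\lambda\le1$.

For $d\in(0,\infty)^n$ and $D=\diag(d)$, let $H(d)=D^{1/2}X(X'DX)^{-1}X'D^{1/2}$.

\begin{lemma}[Effective weights]\label{lem:fp}
If $h_{\max}=\max_ih_i<p$, there is exactly one $d\in(0,\infty)^n$ such that
\begin{equation}\label{eq:fp}
 H(d)_{ii}<p\quad\text{and}\quad d_i=\delta\bigl(H(d)_{ii}\bigr),\qquad i=1,\dots,n.
\end{equation}
It satisfies $h_{\min}\le H(d)_{ii}\le h_{\max}$. The function $\delta$ is decreasing.
\end{lemma}

The proof, in Appendix~\ref{app:fp}, obtains $d$ by iterating a contraction. From now on $d$ is this solution. Put
\[
 \widetilde H=H(d),\qquad \tilde h_i=\widetilde H_{ii},\qquad \rho_i=\rho(\tilde h_i),\qquad
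 \lambda_i=\lambda(\tilde h_i),\qquad v_i=\frac{\rho_i-1}{(1-\tilde h_i)^2},
\]
and
\[
 \tilde\beta=(X'DX)^{-1}X'Dy,\qquad r=D^{1/2}X(X'DX)^{-1}a,\qquad \tilde q=D^{1/2}r .
\]
Thus $a'\tilde\beta=\tilde q'y$.

Let $N$ be the matrix with zero diagonal and $N_{ij}=\widetilde H_{ij}^2v_j$ for $i\ne j$. Because $\widetilde H$ is a projection,
\begin{equation}\label{eq:col}
 \sum_iN_{ij}=\tilde h_j(1-\tilde h_j)v_j=1-\lambda_j<1 .
\end{equation}
Hence $s=r^2+Ns$ has the unique solution $s=\sum_{m\ge0}N^mr^2$, and $s\ge r^2$ entrywise. The \emph{bootstrap directional leverage} and the bootstrap variance target are
\begin{equation}\label{eq:VP}
 \ell_i^P=d_i(\rho_is_i-r_i^2),\qquad V_P=\sum_{i=1}^n\ell_i^P\sigma_i^2 .
\end{equation}
To interpret this, write $\ell_i^P=(\rho_i-1)\tilde q_i^2+d_i\rho_i(Ns)_i$. The first term comes from the random weight of observation $i$ itself. The second is the influence passed to $i$ when other observations are omitted or repeated.

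\section{The Bootstrap Distribution and Its Variance}\label{sec:main}

\begin{assumption}[Leverage]\label{as:lev}
There is a constant $\bar h<p$ such that $\max_ih_i\le\bar h$.
\end{assumption}

This allows $k/n$ to converge to any number below $p$. By Lemma~\ref{lem:fp}, the numbers $d_i$, $\rho_i-1$ and $\lambda_i$ are bounded above and away from zero. It follows that $\tilde h_i\asymp h_i$ and, by \eqref{eq:col}, that $(I-N)^{-1}$ is bounded as an operator on $\ell_1$.

\begin{assumption}[No dominant pair or observation]\label{as:inc}
We have $\max_iw_i\to0$ and, for some constant $\eta>0$,
\[
 \max_{i\ne j}|\widetilde H_{ij}|\le n^{-\eta},\qquad \max_i|r_i|/\|r\|\le n^{-\eta}.
\]
\end{assumption}

These conditions involve only $X$ and $a$, and $\eta$ may be arbitrarily small. They hold for every design with $\max_ih_i\le n^{-2\eta}$. They also allow leverages of order one: Proposition~\ref{prop:gauss} verifies them for Gaussian rows, including rows with unequal covariance matrices.

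\begin{assumption}[Errors]\label{as:err}
The $u_i$ are independent, with $\E u_i=0$, $\sigma_i^2\ge c$ and $\E u_i^4\le C$.
\end{assumption}

The variances may depend on the design in any way.

\begin{theorem}[Bootstrap variance identity]\label{thm:main}
Under Assumptions~\ref{as:lev}--\ref{as:err}, the following hold for either scheme.
\begin{enumerate}
\item[(a)] The probability that $X'WX$ is singular is $O(n^{-j})$ for every $j$.
\item[(b)] With $\Pr^*$ denoting probability given the data,
\[
 \sup_x\Bigl|{\Pr}^*\bigl(a'\hat\beta^*-a'\tilde\beta\le x\sqrt{V_P}\bigr)-\Phi(x)\Bigr|\p0 .
\]
\item[(c)] Let $\widehat V_P$ be the sample variance of $B$ independent bootstrap values of $a'\hat\beta^*$, without trimming. If $B\to\infty$ and $\log B=O(\log n)$, then $\widehat V_P/V_P\p1$.
\end{enumerate}
\end{theorem}

The theorem follows from a statement about the design and the weights alone. Rescale $a$ so that $\|r\|=1$. Then $\|q\|$, $V_H$, $V_R$ and $V_P$ are bounded above and away from zero. Put $\mu=n^{-\eta}$.

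Call an event \emph{overwhelming} if its complement has probability $O(n^{-j})$ for every $j$. Write $Y\prec b$, or $Y=O_\prec(b)$, if for every $\nu>0$ it is overwhelming that $Y$ is defined and $|Y|\le n^\nu b$. All such statements are uniform over the indices and the deterministic vectors and matrices involved.

\begin{proposition}[Resampled influence weights]\label{prop:design}
Under Assumptions~\ref{as:lev}--\ref{as:err}, the vector $\chi=WX(X'WX)^{-1}a-\tilde q$ is defined on an overwhelming event. For deterministic $b$,
\[
 b'\chi\prec\mu\|b\|,\qquad \chi'\Sigma\chi-V_P\prec\mu .
\]
\end{proposition}

\begin{proof}
See Appendices~\ref{app:alg}--\ref{app:static}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is contained in the proposition. Let $\chi_1,\dots,\chi_B$ come from independent draws. Since $X'\chi_b=0$, the $b$th value of $a'\hat\beta^*-a'\tilde\beta$ is $Y_b=\chi_b'u$.

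Apply the proposition to the coordinate vectors, and then to $\Sigma\chi_{b'}$ conditionally on $\chi_{b'}$. By a union bound, with probability tending to one,
\[
 \|\chi_b\|_\infty\le\sqrt\mu,\qquad |\chi_b'\Sigma\chi_b-V_P|\le\sqrt\mu,\qquad
 |\chi_b'\Sigma\chi_{b'}|\le\sqrt\mu\quad\text{for all }b\ne b'.
\]
Condition on weights with these properties. Lyapunov's theorem shows that $(Y_1,Y_2)/\sqrt{V_P}$ converges to $N(0,I_2)$. Unconditionally, the bootstrap probability in (b) therefore has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. This gives convergence in probability for each $x$, and monotonicity gives uniformity.

Under the same conditioning, $\E Y_b^2=V_P+O(\sqrt\mu)$ and
\[
 \Cov(Y_b^2,Y_{b'}^2)=2(\chi_b'\Sigma\chi_{b'})^2+\sum_i\chi_{bi}^2\chi_{b'i}^2(\E u_i^4-3\sigma_i^4).
\]
This is $O(\mu)$ for $b\ne b'$ and $O(1)$ for $b=b'$. Also $\E(B^{-1}\sum_bY_b)^2=O(B^{-1}+\sqrt\mu)$. Chebyshev's inequality gives (c).
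\end{proof}

\begin{corollary}[Coverage]\label{cor:cov}
Under the conditions of Theorem~\ref{thm:main}, let $z=\Phi^{-1}(1-\alpha/2)$. The interval $a'\hat\beta\pm z\widehat V_P^{1/2}$, the percentile interval and the basic bootstrap interval have coverage
\[
 2\Phi\bigl(z\sqrt{V_P/b'\Sigma b}\bigr)-1+o(1),
\]
with $b=q$, $b=\tilde q$ and $b=2q-\tilde q$, respectively.
\end{corollary}

\begin{proof}
The endpoints are $b'y\pm z\sqrt{V_P}+o_p(1)$. In each case $X'b=a$, $\|b\|\asymp1$ and $\|b\|_\infty\to0$, so Lyapunov's theorem applies to $b'u$.
\end{proof}

\begin{remark}[The leverage threshold is sharp]
A resample contains $\{p+o_p(1)\}n$ distinct rows. A Gaussian design with $k/n\to\kappa\in(p,1)$ has leverages tending uniformly to $\kappa$ and polynomially small off-diagonal hat entries. Its resamples are nevertheless singular with probability tending to one.
\end{remark}

\begin{remark}[The center moves]
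Let the contrast be the intercept. Suppose the controls are centered and vanish on the second half of the sample. Suppose also that their hat matrix has diagonal $\kappa+O(n^{-\eta})$ on the first half and off-diagonal entries $O(n^{-\eta})$, with $\kappa<p$ and $\eta\le1/2$. For the pairs bootstrap, the weights $\delta(\kappa)$ and $1$ on the two halves solve \eqref{eq:fp} up to $O(n^{-\eta})$. By the contraction property, they approximate $d$ to that order. OLS gives the two half-sample means equal weight. At $\kappa=0.3$, the center of the bootstrap distribution gives them weights of about $0.40$ and $0.60$. The shift is of the order of a standard error, even under homoskedasticity.
\end{remark}

\begin{remark}[Some restriction on $B$ is necessary]
Take $k=1$ and standard normal errors, with $x_i=1$ on half of the sample and $x_i=e^{-n}$ on the rest. All three assumptions hold. With bootstrap probability $2^{-n}$ only the small rows are drawn, and on that event $\hat\beta^*$ has variance of order $e^{2n}/n$. The exact bootstrap variance, which corresponds to $B=\infty$, therefore diverges.
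\end{remark}

\section{When Is the Pairs Bootstrap Consistent?}\label{sec:iff}

Formula \eqref{eq:VP} contains two opposing effects. The factor $\rho_i-1$ shrinks an observation's own contribution, while $Ns$ adds contributions from other observations. The next lemma is the reason that they cannot cancel at every observation.

\begin{lemma}[Poisson inequalities]\label{lem:poi}
For the pairs bootstrap, $\delta(0)=1$ and $\rho(0)=2$. For $0<h<p$,
\[
 \frac2{1+h}<\rho(h)<2 .
\]
Moreover, $\rho(h)\to1/p$ as $h\to p$.
\end{lemma}

\begin{proof}
The values at zero are Poisson moments. For $h>0$, let $Y=1/(W_0+1+\gamma^{-1})$. The identity $\E\{W_0f(W_0)\}=\E f(W_0+1)$ gives $h=\E Y$ and
\[
 h^2\rho=\E\Bigl\{Y^2+\frac{Y^2}{(1+Y)^2}\Bigr\}>2\,\E\frac{Y^2}{1+Y}\ge\frac{2h^2}{1+h}.
\]
The last step is Jensen's inequality.

For the upper bound, $g/\E g-W_0$ has mean zero and changes sign once, from positive to negative, as $W_0$ increases. The function $g/\E g+W_0$ is strictly increasing. Their product therefore has negative mean, and this mean is $\rho-2$. Finally, $\gamma g\to\mathbf 1\{W_0>0\}$ as $h\to p$.
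\end{proof}

\begin{theorem}[Contrast-specific consistency]\label{thm:iff}
For the pairs bootstrap under Assumptions~\ref{as:lev} and~\ref{as:inc}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_iw_i(a)h_i\to0$.
\item[(ii)] For every array of errors satisfying Assumption~\ref{as:err},
\[
 \sup_x\bigl|{\Pr}^*(a'\hat\beta^*-a'\hat\beta\le x)-\Pr(a'\hat\beta-a'\beta\le x)\bigr|\p0 .
\]
\end{enumerate}
When they hold, $\widehat V_P/V_H\p1$ for such errors and for $B$ as in Theorem~\ref{thm:main}(c).
\end{theorem}

\begin{proof}
The two distributions in (ii) are asymptotically $N((\tilde q-q)'u,V_P)$ and $N(0,V_H)$. Hence (ii) is equivalent to
\begin{equation}\label{eq:star}
 \|\tilde q-q\|\to0\qquad\text{and}\qquad\|\ell^P-\ell\|_1\to0 .
\end{equation}
For the necessity of \eqref{eq:star}, use normal errors with the two profiles $\sigma_i^2=2\pm\operatorname{sign}(\ell_i^P-\ell_i)$. Condition \eqref{eq:star} also implies the last assertion of the theorem.

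Assume (i). Then $\sum_iw_if(\tilde h_i)\to0$ for every continuous $f$ with $f(0)=0$. The matrix $\Pi=DX(X'DX)^{-1}X'$ has bounded norm and satisfies $\Pi q=\tilde q$ and $\Pi Dq=Dq$. Thus
\[
 \|\tilde q-q\|=\|(\Pi-I)(I-D)q\|\le C\|(I-D)q\|\to0 .
\]
It follows that $\sum_ir_i^2f(\tilde h_i)\to0$ for the same functions $f$. By \eqref{eq:col},
\[
 \|s-r^2\|_1\le C\|Nr^2\|_1=C\sum_i(1-\lambda_i)r_i^2\to0 .
\]
Since $\rho(0)=2$, we obtain $\|\ell^P-\tilde q^2\|_1\to0$, and \eqref{eq:star} follows.

Conversely, \eqref{eq:star} gives $\|\ell^P-\tilde q^2\|_1\to0$, and so $\sum_i|\rho_is_i-2r_i^2|\to0$. Summing the equation $s=r^2+Ns$ gives $\sum_ir_i^2=\sum_i\lambda_is_i$. Therefore
\[
 \sum_is_i(\rho_i-2\lambda_i)=\sum_is_i\,\frac{\rho_i(1+\tilde h_i)-2}{1-\tilde h_i}\to0 .
\]
By Lemma~\ref{lem:poi}, the fraction is nonnegative, and for each $\epsilon>0$ it is bounded away from zero on $\{\tilde h_i\ge\epsilon\}$. Since $s\ge r^2$, we get $\sum_ir_i^2\tilde h_i\to0$. Together with $\|\tilde q-q\|\to0$ and $\tilde h_i\asymp h_i$, this is (i).
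\end{proof}

\section{Balanced Designs and the Relevance Ratio}\label{sec:bal}

Call the design \emph{balanced for $a$}, with ratio $\kappa\in(0,p)$, if
\begin{equation}\label{eq:bal}
 \max_i|h_i-\kappa|\to0,\qquad
 \sum_i\Bigl|\sum_{j\ne i}H_{ij}^2w_j-\frac{\kappa(1-\kappa)}n\Bigr|\to0 .
\end{equation}
The second condition says that the hat matrix spreads the information weights evenly over the sample. The weights $w_i$ themselves may be very unequal.

\begin{proposition}[Gaussian designs]\label{prop:gauss}
Let $a$ be nonrandom. Let the rows be independent, with $x_i\sim N(0,\Lambda_i)$ and $c\Lambda\preceq\Lambda_i\preceq C\Lambda$ for a positive definite $\Lambda$. If Assumption~\ref{as:lev} holds with probability tending to one, then so does Assumption~\ref{as:inc}, for any $\eta<1/2$. If the $\Lambda_i$ are equal and $k/n\to\kappa\in(0,p)$, then both assumptions and \eqref{eq:bal} hold in probability.
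\end{proposition}

\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

For these designs, all our results apply conditionally on $X$.

\begin{theorem}[Partial pooling]\label{thm:bal}
Under Assumptions~\ref{as:lev}--\ref{as:err} and \eqref{eq:bal}, for either scheme,
\begin{equation}\label{eq:affine}
 \frac{V_P(a)}{V_R(a)}=c_H\,R(a)+c_R+o(1),\qquad
 c_H=\rho-1,\quad c_R=\frac{\kappa\rho(\rho-1)}{1-\kappa\rho},
\end{equation}
where $\rho=\rho(\kappa)$. For the pairs bootstrap, $c_H<1$ and
\[
 \frac{V_P(a)-V_H(a)}{V_R(a)}=(1-c_H)\{R^*(\kappa)-R(a)\}+o(1),\qquad R^*(\kappa)=\frac{c_R}{1-c_H}>1 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fp}, $d_i\to\delta(\kappa)$ uniformly. Hence $\|\widetilde H-H\|\to0$, $\|r^2-w\|_1\to0$ and $\|\delta(\kappa)w-\ell\|_1\to0$. We also have $\sum_i|\widetilde H_{ij}^2-H_{ij}^2|\le2\|\widetilde H-H\|$ for each $j$.

Let $\lambda=\lambda(\kappa)$. By \eqref{eq:bal}, $Nw$ is within $o(1)$ of $(1-\lambda)\mathbf1/n$ in $\ell_1$. The same holds for $N\mathbf1/n$, because $H$ is a projection. Since $(I-N)^{-1}$ is bounded on $\ell_1$,
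\[
 \Bigl\|s-w-\frac{1-\lambda}{\lambda}\frac{\mathbf1}n\Bigr\|_1\to0,\qquad
 \frac{1-\lambda}\lambda=\frac{\kappa(\rho-1)}{1-\kappa\rho}.
\]
Substitution in \eqref{eq:VP} gives \eqref{eq:affine}. For the pairs bootstrap, Lemma~\ref{lem:poi} gives $c_H<1$ and $c_H+c_R=(\rho-1)/(1-\kappa\rho)>1$.
\end{proof}

Table~\ref{tab} evaluates the constants. With one regressor for every ten observations, the pairs bootstrap understates the variance of every contrast whose relevance ratio exceeds about $1.2$.

\begin{table}[ht]
\centering
\caption{Constants of Theorem~\ref{thm:bal} for the pairs bootstrap, computed from \eqref{eq:scalar}.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$\kappa$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\
\midrule
$c_H$ & 0.84 & 0.73 & 0.66 & 0.62 & 0.59\\
$c_R$ & 0.19 & 0.39 & 0.66 & 1.13 & 2.32\\
$R^*(\kappa)$ & 1.2 & 1.5 & 2.0 & 3.0 & 5.7\\
\bottomrule
\end{tabular}
\end{table}

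\citet{EKP} propose choosing the law of the weights so that the bootstrap variance is correct under homoskedasticity. In our notation this means $c_H+c_R=1$.

\begin{corollary}[Recalibration and correction]\label{cor:fix}
Under the conditions of Theorem~\ref{thm:bal}, the following hold.
\begin{enumerate}
\item[(a)] For each weight law, there is at most one limiting value of $R(a)$ at which $V_P/V_H\to1$. If $c_H+c_R=1$, then
\[
 V_P-V_H=-c_R(V_H-V_R)+o(V_R).
\]
\item[(b)] Let $\widehat V_R=(n-k)^{-1}\|y-X\hat\beta\|^2\,a'(X'X)^{-1}a$. For $B$ as in Theorem~\ref{thm:main}(c),
\[
 \frac{\widehat V_P-c_R\widehat V_R}{c_HV_H}\p1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:affine} and $c_R>0$. For (b), the residual sum of squares has mean $\sum_i(1-h_i)\sigma_i^2$ and variance $O(n)$. Thus $\widehat V_R/V_R\p1$, and Theorem~\ref{thm:main}(c) completes the proof.
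\end{proof}

A bootstrap calibrated under homoskedasticity thus undercovers whenever the limiting relevance ratio exceeds one.

\begin{remark}[Worst-case coverage]
For the pairs bootstrap, $\ell_i^P\ge(\rho_i-1)\tilde q_i^2\ge\tilde q_i^2/(e-1)$. By Corollary~\ref{cor:cov}, the percentile interval has asymptotic coverage at least $2\Phi(z/\sqrt{e-1})-1$ under our assumptions. This is $86.5\%$ at a nominal $95\%$. Gaussian designs approach the bound. Take $\kappa$ near $p$, and then make $R(a)$ large by giving high variance only to observations with large $nw_i$.
\end{remark}

\section{Practical Guidance}\label{sec:practice}

The following advice applies to designs that satisfy Assumptions~\ref{as:lev} and~\ref{as:inc}.

\paragraph{When $\sum_iw_i(a)h_i$ is small.}
The pairs bootstrap can be used as usual for this contrast, even if $k/n$ is not small. The diagnostic should be computed separately for each estimand.

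\paragraph{When it is not small.}
The bootstrap standard error should not be presumed conservative. Comparing $\ell_i^P(a)$ with $\ell_i(a)$ shows which variances it overweights and which it underweights, before any outcome is observed. With unequal leverages, the percentile, basic and standard-error intervals can also have different centers.

\paragraph{When the design is balanced.}
Corollary~\ref{cor:fix}(b) combines the pairs-bootstrap and classical variances into a consistent estimate. The constants depend only on $k/n$.

\section{Conclusion}\label{sec:conc}

With many regressors, the pairs bootstrap has its own center and its own directional leverages. Both can be computed from a deterministic design. They agree asymptotically with those of least squares exactly when the information for the contrast comes from observations of vanishing leverage. Otherwise the sign of the error depends on the variance profile, and in balanced designs it is determined by $R(a)$.

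Several cases remain open. Fixed effects for small groups violate Assumption~\ref{as:inc}. They, and the resampling of clusters, appear to require matrix-valued effective weights. Our interpolation uses an atom of the weight law, so it does not cover the Bayesian bootstrap.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:fp}}\label{app:fp}

Define $\phi$ on $[0,\infty)$ by $\phi(\gamma(h))=\delta(h)$. Then $\gamma\phi(\gamma)=h/(1-h)$. Differentiating the equation that defines $\gamma(h)$ gives $\gamma\,dh/d\gamma=h(1-h\rho)$. Hence
\begin{equation}\label{eq:elast}
 -\frac{d\log\phi}{d\log\gamma}=1-\lambda(h)\in[0,1).
\end{equation}
In particular, $\phi$ and $\delta$ are decreasing.

Let $\gamma_i(d)=x_i'(\sum_{j\ne i}d_jx_jx_j')^{-1}x_i$, which exists because $h_i<1$. The Sherman--Morrison formula gives $d_i\gamma_i(d)=H(d)_{ii}/\{1-H(d)_{ii}\}$. Thus \eqref{eq:fp} is equivalent to $d=\mathcal T(d)$, where $\mathcal T(d)_i=\phi(\gamma_i(d))$. At a solution, $\gamma_i(d)=\gamma(H(d)_{ii})$.

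On the box $[\delta(h_{\max}),\delta(h_{\min})]^n$,
\[
 \gamma(h_{\min})\le\frac{h_i}{(1-h_i)\delta(h_{\min})}\le\gamma_i(d)
 \le\frac{h_i}{(1-h_i)\delta(h_{\max})}\le\gamma(h_{\max}).
\]
So $\mathcal T$ maps this box into itself. For $x_i\ne0$, the function $\log\gamma_i$ is 1-Lipschitz in the metric $\max_j|\log(d_j/d_j')|$. For $x_i=0$, $\mathcal T(d)_i$ is constant. On any set $[c,\infty)^n$ the $\gamma_i$ are bounded, so \eqref{eq:elast} shows that $\mathcal T$ has Lipschitz constant below one there. Existence, uniqueness and the bounds follow.

Under Assumption~\ref{as:lev}, the same argument shows that $\mathcal T$ is a contraction of $[\delta(\bar h),\delta(0)]^n$, with a constant depending only on $\bar h$ and the weight law. \hfill$\square$

\subsection{An exact representation}\label{app:alg}

Multinomial counts are independent Poisson variables conditioned to sum to $n$, an event of probability at least $cn^{-1/2}$. Overwhelming events remain overwhelming under this conditioning. It is therefore enough to prove Proposition~\ref{prop:design} for independent weights.

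Let $U=D^{1/2}X(X'DX)^{-1/2}$, with rows $U_i'$. Then $U'U=I$ and $UU'=\widetilde H$. Put $K=\widetilde H-\diag(\tilde h_i)$, so that $\|K\|\le1$ and $\max_{i,j}|K_{ij}|\le\mu$. For any nonnegative weights $W_i$, define
\[
 \omega_i=W_i/d_i,\qquad L_i=1-\tilde h_i+\tilde h_i\omega_i,\qquad \theta_i=(\omega_i-1)/L_i,
\]
and let $\Omega$, $L$ and $\Theta$ be the corresponding diagonal matrices. With $g_i(x)=x/\{1+\gamma(\tilde h_i)x\}$, equation \eqref{eq:fp} gives
\begin{equation}\label{eq:theta}
 \theta_i=\vartheta_i(W_i),\qquad \vartheta_i(x)=\frac{g_i(x)/\E g_i(W_0)-1}{1-\tilde h_i}.
\end{equation}
For the random weights, therefore, $\E\theta_i=0$ and $\E\theta_i^2=v_i$. The function $\vartheta_i$ is increasing, vanishes at $d_i$, and satisfies $|\vartheta_i(x)|\le C(1+x)$.

Let $S=U'\Omega U$. We have $I+\widetilde H(\Omega-I)=(I+K\Theta)L$, and the left side has determinant $\det S$. So $X'WX$, $S$ and $I+K\Theta$ are invertible together. When they are, put
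\[
 G=US^{-1}U',\qquad Q=(I+K\Theta)^{-1},\qquad F=QK .
\]
The identity $\{I+\widetilde H(\Omega-I)\}G=\widetilde H$ yields
\begin{equation}\label{eq:QF}
 Q=L\{I-G(\Omega-I)\},\qquad F=LGL-L\diag(\tilde h_i),\qquad Q'=I-\Theta F .
\end{equation}
In particular, $F$ is symmetric and $\|F\|\le\|Q\|$.

For a vector $f$, write $\psi=Qf$ and $\xi=\Theta\psi$. When $f=r$, which lies in the range of $\widetilde H$, we have $\psi=LGr$ and $\xi=(\Omega-I)Gr$. Also $WX(X'WX)^{-1}a=D^{1/2}\Omega Gr$ and $Gr=r-\widetilde H\xi$. Consequently, for $f=r$,
\begin{equation}\label{eq:rep}
 \chi=D^{1/2}(I-\widetilde H)\xi,\qquad \psi=r-K\xi .
\end{equation}

Finally, suppose $\theta_j$ changes by $\Delta$, with $1+\Delta F_{jj}\ne0$. Put $\hat\Delta=\Delta/(1+\Delta F_{jj})$. The Sherman--Morrison formula shows that invertibility is preserved and that, for any $f$,
\begin{equation}\label{eq:upd}
 F\mapsto F-\hat\Delta Fe_je_j'F,\qquad
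 \psi\mapsto\psi-\hat\Delta\psi_jFe_j,\qquad
 \xi\mapsto\xi+\hat\Delta\psi_jQ'e_j .
\end{equation}

\subsection{A martingale interpolation}\label{app:flow}

Call a deterministic vector $f$ \emph{flat} if $\|f\|\le1$ and $\|f\|_\infty\le\mu$. The vector $r$ and the columns of $K$ are flat.

\begin{lemma}\label{lem:flow}
Under Assumptions~\ref{as:lev} and~\ref{as:inc}, $\|Q\|\prec1$, and $\|Qf\|_\infty\prec\mu$ for every flat $f$. In particular, $\max_{i,j}|F_{ij}|\prec\mu$.
\end{lemma}

\paragraph{Step 1: The process.}
Let $T=-\log\Pr(W_0=1)$. Take independent standard exponential times $\tau_j$ and independent marks $Z_j$ with the law of $W_0$ given $W_0\ne1$. Index $j$ is \emph{active} at time $t$ if $t<\tau_j$, and $\A$ denotes the current set of active indices. For $0\le t\le T$, set
\[
 \theta_j(t)=\begin{cases}\vartheta_j(1)\,(e^t-1)/(e^T-1),&t<\tau_j,\\ \vartheta_j(Z_j),&t\ge\tau_j,\end{cases}
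 \qquad W_j(t)=\vartheta_j^{-1}(\theta_j(t)).
\]
At time zero the weights equal $d$, so $Q=I$, $F=K$ and $S=I$. At time $T$ they are independent copies of $W_0$.

An active $\theta_j$ jumps at rate one, by an amount $\Delta_j$. Since $\E\vartheta_j(W_0)=0$, we have $\E\vartheta_j(Z_j)=-\vartheta_j(1)/(e^T-1)$. It follows that $\dot\theta_j+\E\Delta_j=0$, where the expectation is over the mark.

We now cap the marks at $\log^2n$. The process is unchanged on an overwhelming event. After capping, $|\Delta_j|\le C\log^2n$, each moment of $\Delta_j$ is bounded, and $|\dot\theta_j+\E\Delta_j|\le\mu$ for large $n$.

An active weight lies between $d_j$ and $1$. So $c\le\omega_j,L_j\le C$ and $|\dot\omega_j|\le C$ for $j\in\A$. The matrix $\Omega^{1/2}G\Omega^{1/2}$ is a projection. Hence \eqref{eq:QF} gives, whenever $S$ is invertible,
\begin{equation}\label{eq:key}
 \|F_{\A\A}\|\le C .
\end{equation}
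This bound does not involve the smallest eigenvalue of $S$.

Stop the process when $\max_{i,j\in\A}|F_{ij}|$ first reaches $\sqrt\mu$. Before that time $|\Delta_jF_{jj}|\le1/2$, so jumps preserve invertibility. The motion between jumps also preserves it, because the set of positive weights does not change. The process is thus well defined up to and including the stopping time.

Between jumps, $\dot F=-F\dot\Theta F$ and $\dot\psi=-F\dot\Theta\psi$. Together with \eqref{eq:upd}, this shows that $F$ and $\psi$ have drifts $-F\mathcal EF$ and $-F\mathcal E\psi$. Here $\mathcal E$ is diagonal and supported on $\A$, with
\begin{equation}\label{eq:drift}
 |\mathcal E_{jj}|=|\dot\theta_j+\E\hat\Delta_j|\le C(|F_{jj}|+\mu).
\end{equation}

Let $\gen$ denote the generator, including the motion between jumps. Suppose a nonnegative functional $\Psi$ satisfies $\gen\Psi\le C(\Psi+b)$ before a stopping time $\tau$, for a constant $b\ge0$. Then $e^{-Ct}(\Psi+b)$, stopped at $\tau$, is a nonnegative supermartingale. Therefore
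\begin{equation}\label{eq:max}
 \Pr\Bigl(\sup_{t\le\tau\wedge T}\Psi(t)\ge x\Bigr)\le e^{CT}\,\frac{\Psi(0)+b}{x}.
\end{equation}
Below, $m\ge4$ is an arbitrary fixed even integer, and constants may depend on it. We use the inequality
\begin{equation}\label{eq:taylor}
 (x+y)^m\le x^m+mx^{m-1}y+C(x^{m-2}y^2+y^m).
\end{equation}

\paragraph{Step 2: Active entries.}
Let $\Psi=\sum_{i,l\in\A}F_{il}^m$. Removing an index from $\A$ can only decrease this sum. By \eqref{eq:upd} and \eqref{eq:taylor}, with all indices running over $\A$,
\[
 \gen\Psi\le-m\sum_{i,l}F_{il}^{m-1}(F\mathcal EF)_{il}
 +C\sum_{i,j,l}\bigl(F_{il}^{m-2}F_{ij}^2F_{jl}^2+F_{ij}^mF_{jl}^m\bigr).
\]
By \eqref{eq:key}, the rows and columns of $F_{\A\A}$ have bounded Euclidean norm. Since $F_{il}^{m-2}F_{ij}^2\le F_{il}^m+F_{ij}^m$, the triple sum is at most $C\Psi$.

For $m\ge2$, the entrywise $\ell_m$ norm of a matrix is at most its Schatten $m$-norm. So \eqref{eq:key} and \eqref{eq:drift} give
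\[
 \sum_{i,l\in\A}(F\mathcal EF)_{il}^m\le\|F_{\A\A}\|^{2m}\sum_{j\in\A}\mathcal E_{jj}^m\le C(\Psi+n\mu^m).
\]
Young's inequality now yields $\gen\Psi\le C(\Psi+n\mu^m)$.

Since $\Psi(0)\le n^2\mu^m$, \eqref{eq:max} bounds the probability that $\Psi$ reaches $(n^\nu\mu)^m$ by $Cn^{2-\nu m}$. As $m$ is arbitrary, it is overwhelming that the process is not stopped by time $T$, and
\begin{equation}\label{eq:active}
 \sup_{t\le T}\max_{i,l\in\A}|F_{il}|\prec\mu .
\end{equation}

\paragraph{Step 3: The smallest eigenvalue.}
Now let $\Psi=\tr S^{-m}$. Between jumps $\dot S\succeq-CS$, so $\dot\Psi\le C\Psi$.

For $j\in\A$, put $\zeta_j=\sqrt{\omega_j}\,S^{-1/2}U_j$. Then $\sum_{j\in\A}\zeta_j\zeta_j'\preceq I$. Before the stopping time, \eqref{eq:QF} gives
\[
 \|\zeta_j\|^2=\omega_jG_{jj}=1-\frac{1-\tilde h_j}{L_j}+O(\sqrt\mu)\le1-c .
\]
After a jump at $j$, the new value of $S$ is at least $S^{1/2}(I-\zeta_j\zeta_j')S^{1/2}$.

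The Lieb--Thirring inequality \citep{LT} states that $\tr(M_1^{1/2}M_2M_1^{1/2})^m\le\tr(M_1^mM_2^m)$ for positive semidefinite $M_1,M_2$. The new value of $\Psi$ is therefore at most
\[
 \tr\{S^{-m}(I-\zeta_j\zeta_j')^{-m}\}\le\Psi+C\zeta_j'S^{-m}\zeta_j .
\]
Summing over $j\in\A$ gives $\gen\Psi\le C\Psi$. Since $\Psi(0)=k\le n$ and $m$ is arbitrary, \eqref{eq:max} gives $\sup_{t\le T}\|S^{-1}\|\prec1$. By \eqref{eq:QF}, $\sup_{t\le T}\|Q\|\prec1$.

\paragraph{Step 4: Flat vectors.}
Fix a flat $f$ and $\nu>0$. Stop also if $\|Q\|\ge n^\nu$ or $\max_{i,l\in\A}|F_{il}|\ge n^\nu\mu$. By Step 3 and \eqref{eq:active}, it is overwhelming that neither occurs. Before stopping, $\|F\mathcal E\psi\|\le Cn^{3\nu}\mu$.

Let $\Psi=\sum_{i\in\A}\psi_i^m$. As in Step 2, \eqref{eq:key} gives
\[
 \gen\Psi\le-m\sum_{i\in\A}\psi_i^{m-1}(F\mathcal E\psi)_i
 +C\sum_{i,j\in\A}\bigl(\psi_i^{m-2}F_{ij}^2\psi_j^2+F_{ij}^m\psi_j^m\bigr)
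 \le C\{\Psi+(n^{3\nu}\mu)^m\}.
\]
Since $\Psi(0)\le n\mu^m$, it is overwhelming that $\max_{j\in\A}|\psi_j|<n^{4\nu}\mu$ throughout. Stop also when this bound fails.

Now fix any $i$, active or not. Before stopping, $\sum_{j\in\A}F_{ij}^2\psi_j^2\le(n^{5\nu}\mu)^2$. By \eqref{eq:taylor} and Young's inequality,
\[
 \gen\psi_i^m\le C\{\psi_i^m+(n^{5\nu}\mu)^m\}.
\]
By \eqref{eq:max}, it is overwhelming that $|\psi_i(T)|\le n^{6\nu}\mu$. A union bound over $i$ proves the lemma, since $\nu$ is arbitrary. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:design}}\label{app:static}

Let $f$ be flat, $b$ a deterministic unit vector, and $M$ a deterministic symmetric matrix with $\|M\|\le1$. A superscript $(i)$ means that $\theta_i$ has been replaced by zero. Such quantities are independent of $W_i$. By \eqref{eq:upd}, Lemma~\ref{lem:flow} and $\max_i|\theta_i|\prec1$,
\begin{equation}\label{eq:cav}
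 \psi_i^{(i)}=\frac{\psi_i}{1-\theta_iF_{ii}}=\psi_i\{1+O_\prec(\mu)\},\qquad
 \xi=\xi^{(i)}+\theta_i\psi_i^{(i)}Q'e_i .
\end{equation}

The scalars $b'\xi$, $\xi'M\xi$, $\psi_i^{(i)}$ and $(M\xi^{(i)})_i$ are all $O_\prec(1)$. When taking expectations, we set each of them to zero if it is undefined or exceeds $n$ in absolute value. This changes nothing on an overwhelming event, and it preserves independence from $W_i$. The $\theta_i$ have bounded moments, so exceptional events contribute $O(n^{-j})$, for every $j$, to each moment below. Bounds of the form $O_\prec(\mu)$ may therefore be integrated.

\paragraph{Step 1: Concentration.}
We use the following consequence of \citet[Theorem~2]{BBLM}. Let $Y$ be a function of independent variables, and let $Y_i'$ be obtained by replacing the $i$th variable by an independent copy. For every integer $m\ge2$,
\[
 \|Y-\E Y\|_{L^m}\le C_m\Bigl\|\Bigl\{\sum_i(Y-Y_i')^2\Bigr\}^{1/2}\Bigr\|_{L^m}.
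\]
By \eqref{eq:upd}, replacing $W_i$ changes $b'\xi$ and $\xi'M\xi$ by
\[
 \hat\Delta\psi_i(Qb)_i\qquad\text{and}\qquad 2\hat\Delta\psi_i(QM\xi)_i+\hat\Delta^2\psi_i^2(QMQ')_{ii},
\]
where $\hat\Delta\prec1$. By Lemma~\ref{lem:flow}, the sum over $i$ of the squares of either expression is $O_\prec(\mu^2)$. So $b'\xi$ and $\xi'M\xi$ are within $O_\prec(\mu)$ of their means.

\paragraph{Step 2: Linear forms.}
By \eqref{eq:cav} and $\|\psi\|\prec1$, we have $b'\xi=\sum_ib_i\theta_i\psi_i^{(i)}+O_\prec(\mu)$. The sum has mean zero. Hence, for every flat $f$,
\begin{equation}\label{eq:lin}
 b'\Theta Qf\prec\mu .
\end{equation}
Taking $f=r$ and using \eqref{eq:rep} proves the first claim of the proposition. Taking $f=Ke_i$, with $Me_i$ in place of $b$, and using \eqref{eq:QF} gives
\begin{equation}\label{eq:MQ}
 (MQ')_{ii}=M_{ii}+O_\prec(\mu).
\end{equation}

\paragraph{Step 3: Quadratic forms.}
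From now on $f=r$. By \eqref{eq:cav} and \eqref{eq:MQ},
\begin{align*}
 \xi'M\xi&=\sum_i\theta_i\psi_i^{(i)}(M\xi)_i+O_\prec(\mu)\\
 &=\sum_i\theta_i\psi_i^{(i)}(M\xi^{(i)})_i+\sum_iM_{ii}\theta_i^2(\psi_i^{(i)})^2+O_\prec(\mu).
\end{align*}
The first sum in the last line has mean zero. With $\hat s_i=\E(\psi_i^{(i)})^2$, Step 1 therefore gives
\begin{equation}\label{eq:quad}
 \xi'M\xi=\sum_iM_{ii}v_i\hat s_i+O_\prec(\mu).
\end{equation}

\paragraph{Step 4: The equation for $s$.}
Let $J$ be a deterministic diagonal matrix of signs. By \eqref{eq:cav} and \eqref{eq:rep},
\[
 \sum_iJ_{ii}(\psi_i^{(i)})^2=r'Jr-2r'JK\xi+\xi'KJK\xi+O_\prec(\mu).
\]
Apply \eqref{eq:lin} and \eqref{eq:quad}, and take expectations. This gives
\[
 \sum_iJ_{ii}(\hat s-r^2-N\hat s)_i=O_\prec(\mu),
\]
uniformly in $J$. Thus $\|(I-N)\hat s-r^2\|_1\prec\mu$, and so $\|\hat s-s\|_1\prec\mu$.

Finally, apply \eqref{eq:quad} to the bounded matrix $(I-\widetilde H)D\Sigma(I-\widetilde H)$. By \eqref{eq:rep},
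\[
 \chi'\Sigma\chi=\sum_i\sigma_i^2d_i\bigl\{(1-\tilde h_i)^2v_is_i+(Ns)_i\bigr\}+O_\prec(\mu).
\]
The expression in braces is $(\rho_i-1)s_i+s_i-r_i^2$, so the sum equals $V_P$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

By a change of basis, take $\Lambda=I$. In both cases $k/n$ is bounded away from one. On an overwhelming event $\mathcal S$, all singular values of $X/\sqrt n$ lie in $[c,C]$. This follows from the usual net argument. For the lower bound, combine $\Pr(\|Xb\|\le\epsilon\sqrt n)\le(C\epsilon)^n$, for unit $b$, with a net of size $(C/\epsilon)^k$.

Fix a nonrandom $d^\circ\in[\delta(\bar h),\delta(0)]^n$, and let $r^\circ$ be the corresponding value of $r/\|r\|$. On $\mathcal S$, the resolvent identity shows that each entry of $H(d^\circ)$ and of $r^\circ$ is a $Cn^{-1/2}$-Lipschitz function of $X$. Extend these functions with the same Lipschitz constant and apply Gaussian concentration. Each entry is then within $O_\prec(n^{-1/2})$ of a constant.

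Reversing the sign of row $i$ preserves the law of $X$. It reverses the signs of $r_i^\circ$ and of $H(d^\circ)_{ij}$ for $j\ne i$. These entries are therefore $O_\prec(n^{-1/2})$. Taking $d^\circ$ constant gives $\max_iw_i\prec1/n$.

Let $\mathcal H=\{\max_ih_i\le\bar h\}$. By Brouwer's theorem, the box contains a nonrandom $d^\circ$ with $d^\circ=\E\{\mathcal T(d^\circ)\mid\mathcal H\}$. On $\mathcal H$, the coordinate $\mathcal T(d^\circ)_i$ is a Lipschitz function of $H(d^\circ)_{ii}$. Hence $\|\mathcal T(d^\circ)-d^\circ\|_\infty\prec n^{-1/2}$ on $\mathcal H$. The contraction property gives $\|d-d^\circ\|_\infty\prec n^{-1/2}$ there. The same bound then holds for $\|\widetilde H-H(d^\circ)\|$ and for $\|r/\|r\|-r^\circ\|$. This proves the first assertion.

Now let the covariance matrices be equal. Then $\E h_i=k/n$, so $h_i=k/n+O_\prec(n^{-1/2})$. This gives Assumption~\ref{as:lev} and the first part of \eqref{eq:bal}.

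The law of $X$ is invariant under left multiplication by orthogonal matrices. Given $q$ and $h_i$, the component of $He_i$ orthogonal to $q$ and $e_i$ is therefore uniform on a sphere in that orthogonal complement. Since $Hq=q$, the squared radius is $h_i(1-h_i)+O_\prec(1/n)$, and the remaining component has $j$th entry $O_\prec(1/n)$ for $j\ne i$.

Represent the uniform vector by projecting and normalizing a standard normal vector $Z$ independent of $(q,h_i)$. This gives
\[
 H_{ij}=\sqrt{h_i(1-h_i)/n}\;Z_j+O_\prec(1/n),\qquad j\ne i .
\]
Since $\max_jw_j\prec1/n$, we have $\sum_{j\ne i}w_jZ_j^2=1+O_\prec(n^{-1/2})$. Thus $n\sum_{j\ne i}H_{ij}^2w_j\to\kappa(1-\kappa)$ in probability, uniformly in $i$. This completes the proof of \eqref{eq:bal}. \hfill$\square$

\end{document}
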